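# Order selection tests with unequal blocks: the smallest size at small step levels and a power envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order selection tests for independence examine nested blocks of $k_1<\dots<k_M$ estimated coefficients of the copula density, which are asymptotically iid under independence. We ask how small the limiting size can be if step $m$ has level $p_m$ and may use any statistic that is symmetric in its coefficients. For arbitrary blocks and levels the answer is $1-e^{-\Lambda^*}$, where
$$\Lambda^*=\sum_{j}(k_j-k_{j-1})\max_{m\ge j}\frac{p_m}{k_m},$$
up to a relative error $O(1/\log(1/p))$ with $p=\max_m p_m$. Hard thresholding attains this value as $p\to0$, and the order of the error cannot be improved.

We also bound a weighted average of the power of an arbitrary test against the null law conditioned on the rejection regions. Up to an error $O(1/\log(1/p))$, the bound is given by noncentral $\chi^2$ laws with zero and four degrees of freedom. It is asymptotically attained for equal step levels when $k_m/k_{m-1}\to1$.

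AMS Classification: 62G10, 60E15, 62L10

Keywords and Phrases: copula density, entropy inequality, order selection test, power envelope, repeated significance test, thresholding

## 1 Introduction

An order selection test rejects as soon as one of a nested sequence of tests does. Eubank and Hart (1992) add one Fourier coefficient per step and compare the sum of squares with a linear boundary. If $p_m$ is the level of step $m$, the identity of Spitzer (1956) gives the limiting size
$$1-\exp\Big(-\sum_m \frac{p_m}{m}\Big).\tag{1.1}$$
In several dimensions the coefficients enter in blocks of unequal size; see Aerts, Claeskens and Hart (2000). Kiwitt and Neumeyer (2008) build a test for independence in this way from the cosine expansion of a copula density. Their Theorem 3.4 asserts (1.1) for three block structures. However, Spitzer's identity requires identically distributed steps, and the formula is not exact for these blocks (Remark 3.5).

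We determine what takes the place of (1.1) when the blocks are arbitrary and the boundary and the statistic may both be changed. A lower boundary makes the test more sensitive to high frequencies, but it uses up more of the level. Our first result shows how much can be afforded with any symmetric statistic. When the step levels are small, the sum in (1.1) must be replaced by $\Lambda^*$, and the maximum statistic is asymptotically optimal. Our second result bounds the power of all tests, whether or not they are of order selection type.

The closest earlier results are of three kinds.

- For random walks with identically distributed steps, a Spitzer-type bound holds for superadditive curved boundaries. It follows from a factorization of Mogulskii and Pecherskii; see Denisov and Wachtel (2014, Remark 4).
- For general symmetric statistics, the variance inequalities of Efron and Stein (1981) and Dembo, Kagan and Shepp (2001) can be combined with the second moment method of Chung and Erdős (1952). This gives the lower bound $\Lambda^*/(4+\Lambda^*)$, the best we know from published tools. For small sizes it loses a factor four, which we remove.
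- Spokoiny (1996) showed that adaptive testing over smoothness classes has a price. Our power bound yields such a statement for arbitrary permutation-invariant alternatives in the Gaussian limit experiment.

The main tool is the entropy inequality of Han (1978) and Shearer [see Chung, Graham, Frankl and Shearer (1986)]. We apply it to the conditional probability of future rejections, which makes the entropies telescope. We also use the classical method of separated blocks. For compound Poisson limits of sojourn times compare Berman (1980), and for thresholding tests compare Fan (1996).

Section 2 describes the model. Sections 3 and 4 treat size and power, and Section 5 gives further applications. The proofs are in the appendix.

## 2 Order selection in the limit experiment

Let $\Phi_{\ell\ell'}(u,v)=2\cos(\pi\ell u)\cos(\pi\ell'v)$ for $\ell,\ell'\ge1$, and let $\hat a_{\ell\ell'}$ be its average over the normalized ranks of $n$ iid pairs with continuous marginals. At step $m$, Kiwitt and Neumeyer use the $k_m$ coefficients with $g(\ell,\ell')\le m$. Their choices $g=\max(\ell,\ell')$, $g=\ell+\ell'-1$ and $g=\ell\ell'$ give, respectively,
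$$k_m=m^2,\qquad k_m=\frac{m(m+1)}2,\qquad k_m=\sum_{\ell\le m}\Big\lfloor \frac m\ell\Big\rfloor.\tag{2.1}$$
In each case $k_m/k_{m-1}\to1$.

Fix $M$ and consider the copula densities $1+n^{-1/2}\sum_{g\le M}\theta_{\ell\ell'}\Phi_{\ell\ell'}$. Since the $\Phi_{\ell\ell'}$ are bounded and orthonormal, this model is locally asymptotically normal with identity information matrix. The proof of Lemma 3.2 of Kiwitt and Neumeyer shows that $(\sqrt n\,\hat a_{\ell\ell'})$ differs from the score vector by $o_P(1)$. It therefore converges in law to $Z\sim N(\theta,I)$.

Every rejection region for $Z$ whose boundary is a null set is thus realized in the limit by a rank test. Conversely, every pointwise limit of power functions is the power function of a test based on $Z$ [van der Vaart (1998, Theorem 15.1)]. We work in this limit, and our constants do not depend on $M$.

The lower bounds do not need normality. Let $0=k_0<k_1<\dots<k_M$ be arbitrary integers, and let $Z_1,\dots,Z_{k_M}$ be iid in a standard Borel space. Put $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$, and let $A_m\in\mathcal F_{k_m}$ be the rejection region of step $m$.

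**Definition 2.1** *The design $(A_1,\dots,A_M)$ is symmetric if, for every $m$, some group of permutations of the coordinates has $\{1,\dots,k_m\}$ as an orbit and leaves each of $A_m,\dots,A_M$ invariant.*

This holds if each $A_m$ is invariant under all permutations of its $k_m$ arguments. For $g=\max$, invariance under permutations of the rows and of the columns is enough. Tests based on the singular values of the coefficient matrix are therefore included. Symmetry is preserved when steps are deleted or regions are replaced by $\emptyset$.

Write $p_m=P(A_m)$ and assume that $p=\max_m p_m$ lies in $(0,1)$. The *size* of the design is $P(\bigcup_m A_m)$. Define
$$w_m=1-\frac{k_{m-1}}{k_m},\qquad W=\sum_{m=1}^M w_mI_{A_m},\qquad \Lambda=EW=\sum_{m=1}^M w_mp_m,$$
$$\Lambda^*=\sum_{j=1}^M(k_j-k_{j-1})\max_{m\ge j}\frac{p_m}{k_m},\qquad H_M=\sum_{m=1}^Mw_m .$$
Then $\Lambda\le\Lambda^*$, with equality if $p_m/k_m$ is nonincreasing. For equal blocks, $w_m=1/m$. Throughout, $C$ denotes an absolute constant.

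For bounded $f\ge0$ let $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$. The next lemma collects consequences of Shearer's inequality; see Madiman and Tetali (2010) for its relative entropy form.

**Lemma 2.2** *Let the design be symmetric, let $Y$ be a function of $I_{A_m},\dots,I_{A_M}$, and let $0\le s\le k_m$.*

*(a) If $Y\ge0$, then $\operatorname{Ent}E[Y|\mathcal F_s]\le (s/k_m)\operatorname{Ent}E[Y|\mathcal F_{k_m}]$.*

*(b) If $X$ is bounded and $\mathcal F_s$-measurable, then $\operatorname{Cov}(X,Y)^2\le(s/k_m)\operatorname{Var}X\operatorname{Var}Y$.*

*(c) We have $\operatorname{Var}W\le4\Lambda$, and the size is at least $\Lambda/(4+\Lambda)$.*

## 3 The smallest size

The key estimate is the following. When $\Lambda$ is small, it says that the mean excess of $W$ over any level is essentially at most one.

**Lemma 3.1** *Let the design be symmetric, let $u\ge0$, and suppose that $a=P(W>u)>0$. Then for all $t\ge0$,*
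$$t\,E(W-u)_+\le a\big(1+\log(1/a)+\Lambda e^t\big).\tag{3.1}$$
*Consequently, if $\Lambda<1$, then for every $u\ge0$,*
$$E(W-u)_+\le\min\{P(W>u),\,\Lambda e^{-u}\}+\frac{e\Lambda}{\log(1/\Lambda)}.\tag{3.2}$$

For standard normal $Z_i$, the *threshold design* with levels $p_m$ is $A_m=\{\max_{i\le k_m}|Z_i|>c_m\}$, where $c_m$ is chosen so that $P(A_m)=p_m$.

**Theorem 3.2** *Let the blocks and the step levels be arbitrary.*

*(a) The size $\alpha$ of every symmetric design satisfies*
$$\alpha\ \ge\ \Big(1-\frac{C}{\log(1/p)}\Big)\big(1-e^{-\Lambda^*}\big).$$

*(b) For standard normal $Z_i$, the threshold design has size at most $(1-e^{-\Lambda^*})/(1-p)$.*

The logarithmic error in (a) is needed, even for the blocks (2.1).

**Theorem 3.3** *Let $0<\alpha<1/e$.*

*(a) Every symmetric design of size $\alpha$ satisfies*
$$\Lambda^*\le\alpha\Big(1+\frac2{\log(1/\alpha)-1}\Big).$$

*(b) Let the $Z_i$ be standard normal and let $k_m/k_{m-1}\to1$. The supremum of $\Lambda^*$ over all $M$ and all symmetric designs with size $\alpha$ and $p=\alpha$ is at least*
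$$\alpha+\int_1^\infty\frac{\alpha^x}{x}\,dx\ \ge\ \alpha\Big(1+\frac1{\log(1/\alpha)+1}\Big).$$

By (b), there are designs whose size is at most $\big(1-(1-o(1))/\log(1/p)\big)(1-e^{-\Lambda^*})$ as $p\to0$. We do not determine the best constant in the logarithmic term. Table 1 shows the remaining gap at conventional sizes.

| $\alpha$ | second moment bound $4\alpha/(1-\alpha)$ | upper bound, Theorem 3.3(a) | lower bound, Theorem 3.3(b) |
|---|---|---|---|
| 0.01 | 0.040 | 0.016 | 0.012 |
| 0.05 | 0.211 | 0.100 | 0.063 |
| 0.10 | 0.444 | 0.254 | 0.132 |

Table 1: Rounded bounds for the largest $\Lambda^*$ that is compatible with size $\alpha$.

If the level is spread evenly over many steps, the step levels become small automatically. The constant is then exact at every fixed size.

**Corollary 3.4** *Fix $\alpha\in(0,1)$ and any sequence $k_1<k_2<\cdots$, and let the $Z_i$ be standard normal. Let $p^*_M$ be the supremum of the common step level over symmetric designs with $M$ steps, equal step levels and size at most $\alpha$. Then, as $M\to\infty$,*
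$$p_M^*\sim\frac{-\log(1-\alpha)}{H_M}.$$

If $k_m/k_{m-1}\to1$, then $H_M\sim\log k_M$. The cost is thus governed by the number of coefficients, however they are grouped into such blocks. For the first two choices in (2.1), $H_M\sim2\log M$, so the affordable step level is asymptotically half of what (1.1) suggests. For $g=\ell\ell'$, $H_M\sim\log M$.

**Remark 3.5** *Kiwitt and Neumeyer use $A_m=\{\sum_{i\le k_m}Z_i^2>\lambda k_m\}$. For all three choices in (2.1), $k_1=1$ and $k_2\ge3$. As $\lambda\to\infty$, Chernoff's bound gives*
$$\sum_{m\ge2}p_m\le\sum_{k\ge3}(\lambda e^{1-\lambda})^{k/2}=o(p_1^2).$$
*So (1.1) equals $p_1-p_1^2/2+o(p_1^2)$, whereas the size is at least $p_1$. Their Theorem 3.4 therefore cannot hold as stated. The numerical effect in their examples appears to be small: for $g=\ell\ell'$ and their 10% critical value, the first two steps have size $p_1+\sqrt{2\lambda/\pi}\,e^{-3\lambda/2}\approx0.1015$.*

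## 4 A power envelope

Let $S_\Lambda$ be the sum of a Poisson$(\Lambda)$ number of independent standard exponential variables. Then $2S_\Lambda$ has the noncentral law $\chi^2_0(2\Lambda)$ with zero degrees of freedom; see Siegel (1979). Up to a small error, $W$ is no more dispersed than $S_\Lambda$.

**Theorem 4.1** *For every symmetric design and every $u\ge0$,*
$$E(W-u)_+\le E(S_\Lambda-u)_++\frac{C\Lambda}{\log(1/p)}.$$

Now let $\varphi=\varphi(Z)\in[0,1]$ be any test, with no symmetry assumed. Its power against $P(\cdot\,|A_m)$ is $E[\varphi|A_m]$. A statistician who knows $m$ detects this alternative with certainty at level $p_m$. We consider the average power
$$\bar\beta(\varphi)=\sum_{m:\,p_m>0}\frac{w_mp_m}{\Lambda}\,E[\varphi|A_m].$$
Let $q$ be the $(1-\alpha)$-quantile of $\chi_0^2(2\Lambda)$, and put
$$\beta(\alpha,\Lambda)=P\big(\chi_4^2(2\Lambda)>q\big).$$
Note that $\beta(\alpha,\Lambda)<1$ exactly when $\Lambda>-\log(1-\alpha)$.

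**Theorem 4.2** *Let $\alpha\in(0,1)$.*

*(a) For every symmetric design and every test with $E\varphi\le\alpha$,*
$$\bar\beta(\varphi)\le\beta(\alpha,\Lambda)+\frac C{\log(1/p)}.$$

*(b) Let the $Z_i$ be standard normal, let $k_m/k_{m-1}\to1$, and fix $\Lambda>0$. For the threshold design with all step levels equal to $\Lambda/H_M$, we have $W\to S_\Lambda$ in law and*
$$\sup_{E\varphi\le\alpha}\bar\beta(\varphi)\to\beta(\alpha,\Lambda)\qquad(M\to\infty).$$

Part (a) also restricts the power against the local copula alternatives of Section 2. Let $Z\sim N(\theta,I)$. For each $m$ let $\Theta_m\subset\mathbb R^{k_m}$ be nonempty and invariant under permutations, with the remaining coordinates of $\theta$ set to zero. Define the maximal and the minimax type II error by
$$e_m(\varphi)=\sup_{\theta\in\Theta_m}E_\theta(1-\varphi),\qquad e_m^*(x)=\inf_{E_0\psi\le x}e_m(\psi).$$

**Corollary 4.3** *Let $p_1,\dots,p_M\in(0,1)$. If $E_0\varphi\le\alpha$ and $e_m(\varphi)\le\delta\,e_m^*(p_m)$ for all $m$, then*
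$$\delta\ge1-\beta(\alpha,\Lambda)-\frac C{\log(1/p)}.$$

For example, take the blocks (2.1) and $p_m=\Lambda/H_M$, where $\Lambda\to\infty$ arbitrarily slowly and $\Lambda=o(H_M)$. Since $\beta(\alpha,\Lambda)\le\alpha+(2\Lambda)^{-1/2}$, we get $\delta\ge1-\alpha-o(1)$. Thus, for any permutation-invariant alternatives, ignorance of $m$ costs essentially a factor $\log k_M$ in the level. We do not claim that the corollary is sharp for these shift alternatives.

## 5 More applications

**Multivariate case.** Cubes of frequencies in dimension $d$ give $k_m\sim m^d$ and hence $H_M\sim d\log M$. By Corollary 3.4, the affordable common step level is asymptotically $1/d$ of the value suggested by (1.1).

**Repeated significance tests.** Let the $Z_i$ be the observations and the $k_m$ the sample sizes at interim analyses, as in Armitage, McPherson and Rowe (1969) and Pocock (1977). Theorem 3.2(a) applies to every statistic that ignores the order of the observations, and to every schedule. If the sample size doubles between analyses, then $\Lambda^*\ge\frac12\sum_mp_m$. As $\sum_m p_m\to0$, Bonferroni's bound then overstates the size by a factor of at most $2+o(1)$, whatever symmetric statistic is used.

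**Growing random graphs.** Let the edges of a graph carry iid labels. For $2\le m\le M$, let $A_m$ be an isomorphism-invariant property of the subgraph on the first $m$ vertices, with $P(A_m)=p$. Vertex permutations act transitively on the edges, so the design is symmetric, with weights $2/m$. Hence some $A_m$ occurs with probability at least
$$\Big(1-\frac C{\log(1/p)}\Big)\Big(1-\exp\Big(-2p\sum_{m=2}^M\frac1m\Big)\Big).$$
For normal labels this is asymptotically sharp as $p\to0$.

## A Proofs

### A.1 Proof of Lemma 2.2

(a) Put $t=k_m$ and $f=E[Y|\mathcal F_t]$. We may assume $Ef=1$. Let $G$ be the group of Definition 2.1 for step $m$. It preserves $\{1,\dots,t\}$, the variable $Y$ and the product law. It therefore preserves $f$.

Let $Q$ be the law with density $f$. For $i\notin T$, let $D_i(T)$ be the $Q$-mean of the relative entropy of $Q(Z_i\in\cdot\,|Z_T)$ with respect to the null law of $Z_i$. By convexity of relative entropy, $D_i(T)$ increases with $T$. For $S\subset\{1,\dots,t\}$ the chain rule gives
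$$\operatorname{Ent}E[f|Z_S]=\sum_{i\in S}D_i\big(S\cap\{1,\dots,i-1\}\big)\le\sum_{i\in S}D_i(\{1,\dots,i-1\}),$$
with equality for $S=\{1,\dots,t\}$.

Take $S=\sigma\{1,\dots,s\}$ with $\sigma$ uniform on $G$. The left side does not depend on $\sigma$. By transitivity, each $i\le t$ lies in $S$ with probability $s/t$. Averaging proves (a).

(b) Apply (a) to $1+\varepsilon Y$ and let $\varepsilon\to0$. This gives $\operatorname{Var}E[Y|\mathcal F_s]\le(s/t)\operatorname{Var}Y$. Now use the Cauchy–Schwarz inequality.

(c) By (b) and $\sqrt{p_jp_m}\le(p_j+p_m)/2$,
$$\operatorname{Var}W\le\sum_mw_mp_m\Big(\sum_{j\le m}w_j\sqrt{k_j/k_m}+\sum_{j>m}w_j\sqrt{k_m/k_j}\Big).$$
The two inner sums are at most $k_m^{-1/2}\int_0^{k_m}x^{-1/2}dx=2$ and $k_m^{1/2}\int_{k_m}^\infty x^{-3/2}dx=2$. Finally, $P(W>0)\ge\Lambda^2/EW^2\ge\Lambda/(4+\Lambda)$. □

### A.2 Proof of Lemma 3.1

For $1\le m\le M+1$ let $W_m=\sum_{j\ge m}w_jI_{A_j}$ and $B_m=\{W_m>u\}$. The events $B_m$ decrease, with $P(B_1)=a$ and $B_{M+1}=\emptyset$. Define
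$$f_m=P(B_m|\mathcal F_{k_m})\quad(1\le m\le M),\qquad \bar f_m=P(B_{m+1}|\mathcal F_{k_m})\quad(0\le m\le M).$$
Then $\bar f_0=a$, $\bar f_M=0$ and $0\le\bar f_m\le f_m\le1$ for $m\ge1$.

Lemma 2.2(a) with $Y=I_{B_m}$ gives $\operatorname{Ent}\bar f_{m-1}\le(1-w_m)\operatorname{Ent}f_m$. The function $h(x)=x\log x-x$ decreases on $[0,1]$, and $Ef_m=E\bar f_{m-1}$. Hence
$$w_m\operatorname{Ent}f_m\le\operatorname{Ent}f_m-\operatorname{Ent}\bar f_{m-1}=Eh(f_m)-Eh(\bar f_{m-1})\le Eh(\bar f_m)-Eh(\bar f_{m-1}).$$
The right side telescopes, so
$$\sum_mw_m\operatorname{Ent}f_m\le h(0)-h(a)=a\big(1+\log(1/a)\big).\tag{A.1}$$

Next apply the variational inequality $E[fX]\le\operatorname{Ent}f+Ef\,\log Ee^X$ with $f=f_m$ and $X=tI_{A_m}$. We have $A_m\in\mathcal F_{k_m}$, $Ef_m\le a$ and $0\le\log Ee^X\le p_me^t$. Therefore
$$t\,P(A_m\cap B_m)\le\operatorname{Ent}f_m+ap_me^t.\tag{A.2}$$
Moreover $(W_m-u)_+-(W_{m+1}-u)_+\le w_mI_{A_m\cap B_m}$, so that
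$$R(u):=E(W-u)_+\le\sum_mw_mP(A_m\cap B_m).$$
Multiplying (A.2) by $w_m$, summing and using (A.1) proves (3.1).

Now let $\Lambda<1$ and take $t=\log(1/\Lambda)$. Since $b(2-\log b)\le e$ for $b>0$, (3.1) gives
$$tR(u)\le at+a\big(2-\log(a/\Lambda)\big)\le at+e\Lambda.$$
Thus $R(u)\le P(W>u)+e\Lambda/t$. This also holds if $P(W>u)=0$, because then $R(u)=0$.

The function $R$ is absolutely continuous, with $R(0)=\Lambda$ and $R'(u)=-P(W>u)$ almost everywhere. So $(e^uR(u))'\le e^u\,e\Lambda/t$. Integration gives $R(u)\le\Lambda e^{-u}+e\Lambda/t$, which completes (3.2). □

### A.3 Proof of Theorem 3.2

**I. Reduction to $\Lambda$.** Keep only the steps $m$ with $p_m/k_m=\max_{j\ge m}p_j/k_j$. Call them $m_1<m_2<\cdots$, and put $m_0=0$. Step $M$ is among them. For $m_{i-1}<j\le m_i$ we have $\max_{m\ge j}p_m/k_m=p_{m_i}/k_{m_i}$. The value of $\Lambda$ for the reduced design is therefore
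$$\sum_i(k_{m_i}-k_{m_{i-1}})\frac{p_{m_i}}{k_{m_i}}=\Lambda^*.$$
Deleting steps increases neither the size nor $p$. It thus suffices to prove (a) with $\Lambda$ in place of $\Lambda^*$.

Write $L=\log(1/p)$. By enlarging $C$, we may assume that $p$ is below a small absolute constant. If $\Lambda>p^{-1/4}$, Chebyshev's inequality and Lemma 2.2(c) give $P(W=0)\le4/\Lambda\le4p^{1/4}$, which suffices. So assume $\Lambda\le p^{-1/4}$.

**II. Separated windows.** Call $\sum_{m\in I}w_mp_m$ the mass of a set $I$ of steps. Split $\{1,\dots,M\}$ into consecutive intervals $I_1,J_1,\dots,I_r,J_r$ by the following rule.

- $I_i$ is the shortest initial interval of the remaining steps with mass at least $\sqrt p$. If there is none, it consists of all remaining steps.
- $J_i$ consists of the subsequent steps with $k_m<p^{-2}k_{\max I_i}$. It may be empty.

The mass $\lambda_i$ of $I_i$ is at most $\sqrt p+p\le2\sqrt p$. It is at least $\sqrt p$ unless $M\in I_i$, so at most $\Lambda/\sqrt p$ of the $I_i$ do not contain $M$. Since $w_m\le\log(k_m/k_{m-1})$ for $m\ge2$, each $J_i$ has mass at most $2pL$. Hence
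$$r-1\le\Lambda/\sqrt p,\qquad \Lambda-\sum_i\lambda_i\le2\sqrt p\,L\Lambda.\tag{A.3}$$

Put $V_i=\sum_{m\in I_i}w_mI_{A_m}$ and $Y_i=\sum_{j>i}V_j$. Replace the regions outside $I_i$ by $\emptyset$ and apply (3.2). For small $p$ we have $e/\log(1/\lambda_i)\le9/L$, so
$$P(V_i>0)\ge\lambda_i(1-9/L),\qquad E(V_i-u)_+\le\lambda_i(e^{-u}+9/L)\quad(u\ge0).\tag{A.4}$$
Both bounds are trivial if $\lambda_i=0$. For $i<r$, the separation of the windows and Lemma 2.2(b) give
$$\big|\operatorname{Cov}(I\{V_i>v\},I\{Y_i>y\})\big|\le p\sqrt{P(V_i>v)P(Y_i>y)}.\tag{A.5}$$

**III. The lower bound.** Apply (A.5) with $v=y=0$ for $i=1,\dots,r-1$ in turn. With (A.3) and (A.4) we obtain, for small $p$,
$$P(W=0)\le\prod_iP(V_i=0)+(r-1)p\le e^{-(1-10/L)\Lambda}+\Lambda\sqrt p.$$
By concavity, $1-e^{-(1-10/L)\Lambda}\ge(1-10/L)(1-e^{-\Lambda})$. Also
$$\Lambda\sqrt p\le p^{1/4}\min(1,\Lambda)\le2p^{1/4}(1-e^{-\Lambda}).$$
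This proves (a).

**IV. The threshold design.** Let $F$ be the distribution function of $|Z_1|$. The variables $\xi_i=-\log F(|Z_i|)$ are iid standard exponential, and
$$A_m=\Big\{\min_{i\le k_m}\xi_i<p_m'/k_m\Big\},\qquad p_m'=-\log(1-p_m)\le\frac{p_m}{1-p}.\tag{A.6}$$
No step rejects exactly when $\xi_i\ge\max_{m\ge j}p'_m/k_m$ for all $j$ and all $k_{j-1}<i\le k_j$. This event has probability at least $e^{-\Lambda^*/(1-p)}$. Concavity of $1-e^{-x}$ gives (b). □

### A.4 Proof of Theorem 3.3

(a) Apply (3.1) to the reduced design of A.3.I, with $u=0$. Here $a\le\alpha$, and the right side of (3.1) increases in $a$. With $t=\log(1/\alpha)$ we get $t\Lambda^*\le\alpha(1+t)+\Lambda^*$, which is the claim.

(b) Choose $m_0$ and put $K=k_{m_0}$. Let $c$ satisfy $P(|Z_1|>c)=\alpha^{1/K}$. Set $A_m=\emptyset$ for $m<m_0$, and
$$A_m=\Big\{\min_{i\le k_m}|Z_i|>c\Big\}\qquad(m\ge m_0).$$
The latter events decrease, so the size and $p$ both equal $\alpha$. With $x_m=k_m/K$ we have $p_m=\alpha^{x_m}$ for $m\ge m_0$. Therefore
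$$\Lambda^*\ge\alpha+\sum_{m=m_0+1}^M(x_m-x_{m-1})\frac{\alpha^{x_m}}{x_m}.$$
As $m_0\to\infty$, the mesh of $(x_m)_{m\ge m_0}$ tends to zero on bounded intervals. Taking $m_0$ and then $M$ large brings the sum arbitrarily close to the integral. The last inequality of the theorem follows from $1/x\ge e^{1-x}$. □

### A.5 Proof of Corollary 3.4

Since $\prod_{m=2}^M(1-w_m)=k_1/k_M\to0$, we have $H_M\to\infty$. For equal step levels, $\Lambda^*=\Lambda=pH_M$. If the size is at most $\alpha$, Lemma 2.2(c) gives $pH_M\le4\alpha/(1-\alpha)$, so $p_M^*\to0$. The two parts of Theorem 3.2 now yield $1-e^{-p_M^*H_M}\to\alpha$. □

### A.6 Proof of Theorem 4.1

Since $E(W-u)_+\le\Lambda$, we may again assume that $p$ is small. If $\Lambda>p^{-1/4}$, Lemma 2.2(c) and Jensen's inequality give
$$E(W-u)_+\le(\Lambda-u)_++2\sqrt\Lambda\le E(S_\Lambda-u)_++2p^{1/8}\Lambda.$$
Otherwise apply the construction of A.3.II to the given design. We make three replacements.

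First, replace $W$ by $\sum_iV_i$. By (A.3), this changes $E(W-u)_+$ by at most $2\sqrt p\,L\Lambda$.

Second, replace $V_1,\dots,V_{r-1}$ successively by independent copies $\tilde V_i$. For $x,y\ge0$ and $z>0$,
$$(x+y-z)_+=(x-z)_++(y-z)_++\int_0^zI\{x>v\}I\{y>z-v\}\,dv.$$
So (A.5) and the Cauchy–Schwarz inequality give
$$\big|E(V_i+Y_i-z)_+-E(\tilde V_i+Y_i-z)_+\big|\le p\sqrt{EV_i\,EY_i}\le p^{3/4}\lambda_i\sqrt\Lambda,$$
where we used $\lambda_i\ge\sqrt p$. For $z\le0$ the difference is zero. Use this conditionally on the earlier copies, with $z=u-\sum_{j<i}\tilde V_j$. The total change is at most $p^{3/4}\Lambda^{3/2}\le p^{5/8}\Lambda$.

Third, replace the now independent summands by independent variables $S_{\lambda_i}$. For $z\ge0$ the function $(x-z)_+$ is superadditive on $[0,\infty)$, so $E(S_\lambda-z)_+\ge\lambda e^{-z}$. By (A.4),
$$E(V_i-z)_+\le E(S_{\lambda_i}-z)_++9\lambda_i/L.$$
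This also holds for $z<0$, because the means agree. Conditioning on the other summands shows that these replacements cost at most $9\Lambda/L$ in total.

The resulting sum has the law of $S_{\sum\lambda_i}$, which is stochastically at most $S_\Lambda$. All three errors are $O(\Lambda/L)$. □

### A.7 Proof of Theorem 4.2

(a) Let $u_\alpha=q/2$. The only atom of $S_\Lambda$ is at zero, so $\alpha u_\alpha=u_\alpha P(S_\Lambda>u_\alpha)$. From $\varphi W\le\varphi u_\alpha+(W-u_\alpha)_+$ and Theorem 4.1,
$$\Lambda\bar\beta(\varphi)=E[\varphi W]\le E\big[S_\Lambda I\{S_\Lambda>u_\alpha\}\big]+C\Lambda/L.$$
Conditioning on the Poisson number of summands gives
$$E\big[S_\Lambda I\{S_\Lambda>u_\alpha\}\big]=\Lambda\int_0^\infty xe^{-x}P(S_\Lambda+x>u_\alpha)\,dx=\Lambda\beta(\alpha,\Lambda),\tag{A.7}$$
since $xe^{-x}$ is the density of $\chi_4^2/2$. This proves (a). Together with $\operatorname{Var}S_\Lambda=2\Lambda$ and the Cauchy–Schwarz inequality, (A.7) also gives the bound $\beta(\alpha,\Lambda)\le\alpha+(2\Lambda)^{-1/2}$ used in Section 4.

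(b) Use (A.6) with $p=\Lambda/H_M\to0$ and $p'=-\log(1-p)$. For $k_{j-1}<i\le k_j$ define
$$U_i=\sum_{m=j}^Mw_mI\{\xi_i<p'/k_m\}.$$
The $U_i$ are independent, and $P(U_i>0)\le p'$. We have $W\le\sum_iU_i$ and $E\sum_iU_i\le p'H_M\to\Lambda=EW$. Hence $E|W-\sum_iU_i|\to0$.

Fix $u\ge0$, and let $r(j)$ be the first $r\ge j$ with $w_j+\dots+w_r>u$. For $k_{j-1}<i\le k_j$, we have $U_i>u$ exactly when $r(j)\le M$ and $\xi_i<p'/k_{r(j)}$. Since $w_m\to0$,
$$\frac{k_j}{k_{r(j)}}=\prod_{j<m\le r(j)}(1-w_m)\to e^{-u}\qquad(j\to\infty).$$
The indices $j\le M$ with $r(j)>M$ have total weight at most $u$. Therefore
$$\sum_iP(U_i>u)=(1+O(p))\frac{\Lambda}{H_M}\sum_{j:\,r(j)\le M}w_j\frac{k_j}{k_{r(j)}}\to\Lambda e^{-u}.$$
By dominated convergence, $\sum_iE(1-e^{-sU_i})\to\Lambda s/(1+s)$ for $s>0$. The terms are uniformly small, so the Laplace transform of $\sum_iU_i$ tends to $\exp(-\Lambda s/(1+s))$. Thus $W\to S_\Lambda$ in law.

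For $u>u_\alpha$, the test $I\{W>u\}$ has level at most $\alpha$ when $M$ is large. By Lemma 2.2(c), the variables $W$ are uniformly integrable, so its average power tends to $E[S_\Lambda I\{S_\Lambda>u\}]/\Lambda$. Let $u\downarrow u_\alpha$ and use (A.7) and (a). □

### A.8 Proof of Corollary 4.3

Let $f_m$ be the average of $E_0[\varphi|\mathcal F_{k_m}]$ over all permutations of its arguments. Invariance of $\Theta_m$ gives $e_m(f_m)\le e_m(\varphi)$.

Choose $c_m\in[0,1]$ and a permutation-invariant event $A_m\in\mathcal F_{k_m}$ with $P_0(A_m)=p_m$ and
$$\{f_m>c_m\}\subset A_m\subset\{f_m\ge c_m\}.$$
Ties can be broken by $\sum_{i\le k_m}Z_i^2$, whose law is continuous. Since $1-f_m\ge(1-c_m)I_{A_m^c}$,
$$\delta\, e_m^*(p_m)\ge e_m(f_m)\ge(1-c_m)\,e_m^*(p_m).$$
The Neyman–Pearson lemma for a single $\theta\in\Theta_m$ shows that $e_m^*(p_m)>0$. Hence
$$E_0[\varphi|A_m]=E_0[f_m|A_m]\ge c_m\ge1-\delta$$
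for every $m$. The claim follows from Theorem 4.2(a). □

## B References

M. Aerts, G. Claeskens and J. D. Hart (2000). *Testing lack of fit in multiple regression.* Biometrika 87, 405–424.

P. Armitage, C. K. McPherson and B. C. Rowe (1969). *Repeated significance tests on accumulating data.* J. R. Statist. Soc. A 132, 235–244.

S. M. Berman (1980). *A compound Poisson limit for stationary sums, and sojourns of Gaussian processes.* Ann. Probab. 8, 511–538.

F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer (1986). *Some intersection theorems for ordered sets and graphs.* J. Combin. Theory A 43, 23–37.

K. L. Chung and P. Erdős (1952). *On the application of the Borel–Cantelli lemma.* Trans. Amer. Math. Soc. 72, 179–186.

A. Dembo, A. Kagan and L. A. Shepp (2001). *Remarks on the maximum correlation coefficient.* Bernoulli 7, 343–350.

D. Denisov and V. Wachtel (2014). *Exact asymptotics for the instant of crossing a curve boundary by an asymptotically stable random walk.* arXiv:1403.5918.

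B. Efron and C. Stein (1981). *The jackknife estimate of variance.* Ann. Statist. 9, 586–596.

R. L. Eubank and J. D. Hart (1992). *Testing goodness-of-fit in regression via order selection criteria.* Ann. Statist. 20, 1412–1425.

J. Fan (1996). *Test of significance based on wavelet thresholding and Neyman's truncation.* J. Amer. Statist. Assoc. 91, 674–688.

T. S. Han (1978). *Nonnegative entropy measures of multivariate symmetric correlations.* Inform. Control 36, 133–156.

S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Universität Hamburg.

M. Madiman and P. Tetali (2010). *Information inequalities for joint distributions, with interpretations and applications.* IEEE Trans. Inform. Theory 56, 2699–2713.

S. J. Pocock (1977). *Group sequential methods in the design and analysis of clinical trials.* Biometrika 64, 191–199.

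A. F. Siegel (1979). *The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity.* Biometrika 66, 381–386.

F. Spitzer (1956). *A combinatorial lemma and its application to probability theory.* Trans. Amer. Math. Soc. 82, 323–339.

V. G. Spokoiny (1996). *Adaptive hypothesis testing using wavelets.* Ann. Statist. 24, 2477–2498.

A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
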